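\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Network width and the emergence of finite-size scaling in the supervised learning of the Ising phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the size of a neural network limits its ability to classify the phases of the Ising model on the $L\times L$ square-lattice torus. The loss is the misclassification rate in the canonical ensemble, integrated over a fixed temperature range. The first layer has at most $k$ neurons with bounded monotone activations and arbitrary weights. The readout is $k$-Lipschitz, which is no restriction for Heaviside neurons. We prove, without a scaling ansatz, that the minimal loss is of order $1/(L\sqrt{\log\min(k,L)})$. For networks within a constant factor of this minimum, the averaged output converges along subsequences to a continuous scaling function of $tL\sqrt{\log\min(k,L)}$, where $t$ is the reduced temperature. Standard finite-size scaling in $tL$ therefore emerges when $k$ is bounded, and it degenerates into a step when $k$ diverges. The main estimate shows that such a network, whatever its weights, responds to the energy fluctuations on only $O(\log k)$ length scales.
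\end{abstract}

\section{Introduction}

A neural network trained to label Ising spin configurations as ordered or disordered appears to discover finite-size scaling by itself. Carrasquilla and Melko \cite{CM} found that its averaged output collapses onto a function of $tL^{1/\nu}$, with $\nu=1$ in two dimensions. Kim and Kim reproduced this behavior with two hidden neurons \cite{KK18}, and then with a single threshold $\epsilon$ on the magnetization \cite{KK}. Assuming the finite-size-scaling ansatz, they derived $\epsilon\sim L^{-\beta/\nu}$. In that derivation the first layer is set by hand to read the magnetization, and its stability is examined numerically. This leaves open why a network that is free to choose its weights should show the scaling. Chertenkov, Burovski and Shchur \cite{CBS} observed similar scaling in several architectures and pointed out the lack of a theory of the output.

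Good training alone cannot be the explanation. The energy is a sufficient statistic for the temperature, so the best unrestricted classifier reads the energy \cite{AS}. Its resolution is governed by the Fisher information \cite{ALHS,IS}, which is of order $L^2\log L$ at the critical point \cite{FF}. This points to a resolution $1/(L\sqrt{\log L})$, finer than the critical window. Numerically, narrow networks learn the magnetization, whereas wider or convolutional ones also pick up local, energy-like correlations \cite{SW,KKT}. The Fisher information bound does not distinguish between these cases, and we know of no earlier bound for this problem that depends on the width and holds for all weights.

In this paper, we find the dependence on the width up to constant factors. We consider the square-lattice torus, the misclassification loss of Ref.~\cite{KK}, and networks with $k$ monotone first-layer neurons and a Lipschitz readout. We show that the slope of the averaged output is at most $CL\sqrt{\log\min(k,L)}$ and that the minimal loss is of the order of its inverse. For nearly optimal networks, a subsequential scaling function of $tL$ is thus forced by bounded width and destroyed by diverging width. We also prove the relation $\epsilon\asymp L^{-1/8}$ of Ref.~\cite{KK}.

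The mechanism is the spin-flip symmetry. Each length scale contributes $O(L^2)$ to the variance of the energy. Once the random clusters touching a grid have been revealed, the remaining cells are independent and each can be flipped separately. The input of a neuron is odd under these flips and the energy is even. We show that this prevents a few neurons from correlating with the energy at small scales.

The proofs rest on the near-critical theory of Duminil-Copin and Manolescu \cite{DM}. Our use of Gaussian smoothing with anticoncentration is borrowed from work on pseudorandomness for functions of halfspaces \cite{GOWZ,CDS}. The network that attains the optimal order computes a spin counterpart of the mesoscopic cluster statistic with which Garban and Kupiainen \cite{GK} distinguished critical from near-critical scaling limits. Feng \cite{Feng} used the locality of the specific heat, and dyadic sums controlled by the four-arm exponent, to study a single interface.

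Section~\ref{sec:setup} defines the learning problem, and Sec.~\ref{sec:results} states the results. The bound on the slope is proved in Sec.~\ref{sec:slope}, and a network with the matching loss is constructed in Sec.~\ref{sec:blocks}. We conclude in Sec.~\ref{sec:concl}.

\section{Supervised learning with a network of limited size}
\label{sec:setup}

The spins $s_x=\pm1$ live on the torus $(\mathbb Z/L\mathbb Z)^2$. For a nearest-neighbor edge $e=xy$ we write $\varepsilon_e=s_xs_y$, so that $\mathcal H=-\sum_e\varepsilon_e$. The canonical average at temperature $T$ is $\av{\cdot}$, and $t=T/T_c-1$. We fix a training range $0<T_l<T_c<T_h<\infty$. Unless indicated otherwise, the constants $c,C>0$ depend only on this range and may change from line to line. Throughout, $L$ is larger than such a constant, and $a\wedge b=\min(a,b)$.

A classifier is a function $F(\mathbf s)\in[0,1]$, and the label is $\Theta(t)$, where $\Theta$ is the Heaviside function. The loss is
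\begin{equation}
 \mathcal L(F)=\int_{T_l}^{T_h}\av{|F-\Theta(t)|}\,dT
 =\int_{T_l}^{T_h}|\av{F}-\Theta(t)|\,dT .
\end{equation}
For a binary output, this is the normalized cross entropy minimized in Ref.~\cite{KK}. For a general output it is a lower bound on the cross entropy.

A neuron is a function $\varphi_a(\mathbf w_a\cdot\mathbf s)$, where the weight vector $\mathbf w_a$ is arbitrary and $\varphi_a:\mathbb R\to[0,1]$ is monotone. Biases are included in $\varphi_a$. For an integer $k\ge2$, the class $\mathcal N_k$ consists of the networks of the following two types.
\begin{itemize}
\item[(A)] \emph{At most $k$ first-layer neurons and any depth.} Here
\[
F=\Phi\big(\varphi_1(\mathbf w_1\cdot\mathbf s),\dots,\varphi_k(\mathbf w_k\cdot\mathbf s)\big).
\]
The readout $\Phi$ maps the product of the ranges of the $\varphi_a$ into $[0,1]$ and satisfies $|\Phi(u)-\Phi(u')|\le k\sum_a|u_a-u_a'|$.
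\item[(B)] \emph{One hidden layer of any finite width.} Here $F=\psi\big(\sum_av_a\varphi_a(\mathbf w_a\cdot\mathbf s)\big)$, where $\psi:\mathbb R\to[0,1]$ is $1$-Lipschitz and $\sum_a|v_a|\le k$.
\end{itemize}
For Heaviside neurons, every readout satisfies the condition in (A). In particular, $\mathcal N_{L^2}$ contains all classifiers. For sigmoid neurons some condition is necessary, since one neuron with weights $1,\frac12,\frac14,\dots$ encodes the entire configuration. Type (B) covers the architecture of Ref.~\cite{CM} when the output weights are kept under control.

The one-parameter model of Ref.~\cite{KK} is $F_\epsilon=\mathbf 1\{|m|\le\epsilon\}$ with $m=L^{-2}\sum_xs_x$. It belongs to $\mathcal N_2$.

\section{Emergence and breakdown of the scaling function}
\label{sec:results}

Let $W(k,L)=L\sqrt{\log(k\wedge L)}$.

\begin{theorem}\label{thm:slope}
For all $k\ge2$, $F\in\mathcal N_k$ and $T\in[T_l,T_h]$,
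\[
 |\partial_T\av F|=T^{-2}|\Cov(F,\mathcal H)|\le C\,W(k,L).
\]
\end{theorem}

\begin{theorem}\label{thm:loss}
For all $k\ge2$,
\[
 \frac{c}{W(k,L)}\le\inf_{F\in\mathcal N_k}\mathcal L(F)\le\frac{C}{W(k,L)} .
\]
The upper bound is achieved with one hidden layer of at most $k$ Heaviside neurons. In the one-parameter model, every minimizer $\epsilon_L$ of the loss satisfies $\mathcal L(F_{\epsilon_L})\le C/L$ and $c\le\epsilon_LL^{1/8}\le C$.
\end{theorem}

The lower bound in Theorem~\ref{thm:loss} follows at once from Theorem~\ref{thm:slope}. At $T_c$, the output $\av F$ differs by at least $1/2$ from one of the two labels. On the corresponding side of $T_c$, the difference stays above $1/4$ over an interval of length $c/W$.

\begin{corollary}\label{cor}
Let $F_L\in\mathcal N_{k_L}$ satisfy $\mathcal L(F_L)\le A\inf_{\mathcal N_{k_L}}\mathcal L$ for a fixed $A$. Let $G_L(\tau)$ be the value of $\av{F_L}$ at $t=\tau/W(k_L,L)$.
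\begin{enumerate}
\item Every sequence of sizes $L\to\infty$ has a subsequence along which $G_L$ converges locally uniformly to a Lipschitz function $G_*$ with $G_*(-\infty)=0$ and $G_*(+\infty)=1$.
\item If $k_L$ is bounded, the same holds in the variable $tL$.
\item If $k_L\to\infty$, then $\av{F_L}$ as a function of $tL$ converges to the step $\Theta$ in $L^1_{\rm loc}$. No subsequence then has a continuous limit in this variable.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:slope}, the $G_L$ are uniformly Lipschitz. By Theorem~\ref{thm:loss}, $\int|G_L-\Theta|\,d\tau\le CA$ over the rescaled training range. The Arzel\`a--Ascoli theorem and Fatou's lemma give a Lipschitz limit with $G_*-\Theta$ integrable, which forces the limits at $\pm\infty$. Changing the variable to $tL$ divides the integral by $\sqrt{\log(k_L\wedge L)}$ and multiplies the Lipschitz constant by the same factor. This gives the other two claims.
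\end{proof}

The one-parameter model is therefore optimal, up to a constant factor, among networks of any fixed size. Moreover, since $\Var\mathcal H\asymp L^2\log L$ at $T_c$ \cite{FF}, the covariance of any $F\in\mathcal N_k$ with the standardized energy is $O(\sqrt{\log k/\log L})$ there. A network with $k=L^{o(1)}$ cannot learn the sufficient statistic.

Theorem~\ref{thm:slope} also holds, with $k=2^{u+1}$, for a feedforward network of $u$ ReLU neurons with arbitrary weights and a monotone output activation in $[0,1]$. Indeed, such an output is a mixture of threshold decisions, and each decision is computed by a tree of fewer than $2^{u+1}$ halfspace tests.

\section{Temperature response of a network of limited size}
\label{sec:slope}

\subsection{Previous results on the near-critical model}

We use the Edwards--Sokal coupling \cite{Grimmett}. Given the spins, each edge is open ($\omega_e=1$) independently with probability $p(1+\varepsilon_e)/2$, where $p=1-e^{-2/T}$. Given $\omega$, the open clusters carry independent uniform signs. The symbols $\av\cdot$, $\PP$ and $\Cov$ refer to the joint law on the torus. A subscript $\infty$ refers to $\mathbb Z^2$, where the infinite cluster also receives a uniform sign. We freely use the FKG and Griffiths inequalities.

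Distances are measured in the sup norm, an edge is located at its lower left endpoint, and integer parts are omitted. The box of radius $R$ around $x$ is $\Lambda_R(x)$, and $\Lambda_R=\Lambda_R(0)$. We write $\av\cdot^\chi_R$ for the law in such a box with spins $\chi$ on its boundary $\partial\Lambda_R$. This is the conditional law given all spins and edges that do not touch the interior of the box. A function is \emph{even} if it is invariant under $\mathbf s\to-\mathbf s$.

Let $\xi$ be the characteristic length of Ref.~\cite{DM}, raised to $100$ if it is smaller. It satisfies $\xi\asymp1/|t|$. We need the following known facts.

\begin{itemize}
\item[(P1)] \emph{Crossings} \cite{DHN,DM}. At scales up to $\xi$, a rectangle of fixed shape is crossed by an open path, and likewise by a dual-open path, with probability at least $c$. This is uniform in the boundary conditions imposed on $\omega$ at a distance comparable to its size. We use the following standard consequences, for $2r\le R\le\xi$.

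Under any boundary conditions, an open crossing from $\Lambda_r$ to $\partial\Lambda_R$ has probability at most $C(r/R)^c$ and at most $1-c$. The expected number of distinct dual clusters crossing a rectangle of fixed shape is bounded. The probability that $0$ is connected to $\partial\Lambda_{R/2}$ is of order $R^{-1/8}$ under any boundary conditions on $\Lambda_R$. Finally, $|\av{s_0}_R^\chi|\le CR^{-1/8}$.

\item[(P2)] \emph{Mixing rate.} Let $2r\le R\le\xi$. If $f$ depends on the edges in $\Lambda_r$ and $g$ on the edges outside $\Lambda_R$, then
\[
|\Cov_\infty(f,g)|\le C(r/R)\av{|f|}_\infty\av{|g|}_\infty .
\]
This is Theorem~1.6(ii), (iii) and (v) of Ref.~\cite{DM}. Their mixing rate is $\Delta(R)\asymp1/R$ for the Ising model, by Ref.~\cite{HS}.

\item[(P3)] \emph{Four arms.} Let $\Pi(r,R)$ be the event that $\omega$, restricted to the annulus between $\partial\Lambda_r$ and $\partial\Lambda_R$, has two distinct crossing clusters. For $R\le r$ it is the sure event. Then $\PP_\infty(\Pi(r,R))\le C(r/R)^{1+c}$ for $r\le R\le\xi$. See Theorem~1.6(iv) and Remark~7.3 of Ref.~\cite{DM}, or Theorem~5.1 of Ref.~\cite{Feng}.

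\item[(P4)] \emph{Influence of a distant edge.} Let $H$ be the event that $\Lambda_h$ has a horizontal open crossing. If $e$ is at distance $d$ from $0$ and $Ch\le d\le\xi$, then $\Cov_\infty(\mathbf 1_H,\omega_e)\ge ch/d^2$. This is the edge-by-edge estimate behind Corollary~1.7 of Ref.~\cite{DM}; see Sec.~5.1 and Lemma~5.3 there.

\item[(P5)] \emph{Exponential decay} \cite[Sec.~2.4]{DM}. A \emph{minority path} is an open path if $T>T_c$ and a dual-open path if $T<T_c$. For $R\ge\xi$ and any boundary conditions on $\Lambda_{4R}$, a minority path joins $\Lambda_R$ to $\partial\Lambda_{2R}$ with probability at most $Ce^{-cR/\xi}$. By the monotone coupling, these boundary conditions affect the law of $\omega$ in $\Lambda_R$ by at most $Ce^{-cR/\xi}$ in total variation. The spontaneous magnetization $m_*$ is of order $\xi^{-1/8}$ below $T_c$ and vanishes above it \cite{Yang}.
\end{itemize}

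Let $z_1,\dots,z_q$, with $q=2$ or $4$, have smallest mutual distance $\ell$. In correlations among these points we can replace each $s_z$ by its conditional expectation $\mu_z$ given the boundary of $\Lambda_{(\ell\wedge\xi)/3}(z)$. We set $\mu_z=s_z$ if $\ell<3$. The function $\mu_z$ is odd, and (P1) gives
\begin{equation}\label{eq:onept}
 |\mu_z|\le C(1+\ell\wedge\xi)^{-1/8},\qquad
 0\le\av{s_{z_1}\cdots s_{z_q}}\le C(1+\ell\wedge\xi)^{-q/8}.
\end{equation}

\subsection{Mixing of even observables}

We first transfer (P2) to spins with arbitrary boundary values.

\begin{lemma}\label{lem:mix}
Let $2\le2r\le R\le\xi$, and let $f$ be an even function of the spins and edges in $\Lambda_r$. For every $\chi$,
\[
 |\av f^\chi_R-\av f_\infty|\le C(r/R)\av{|f|}_\infty .
\]
\end{lemma}

\begin{proof}
Let $Z(\zeta,\chi)$ be the partition function of the annulus with spins $\zeta$ on $\partial\Lambda_r$ and $\chi$ on $\partial\Lambda_R$. By FKG, both $\log[Z(\zeta,+)/Z(\zeta,\chi)]$ and $\log[Z(\zeta,\chi)/Z(\zeta,-)]$ are increasing in $\zeta$. The oscillation of each is therefore at most that of their sum, which is $2\log[Z(+,+)/Z(-,+)]$. The ratio $Z(-,+)/Z(+,+)$ is the probability that the wired annulus has no open crossing, so it is at least $c$ by (P1). Hence the laws of $\zeta$ under any two boundary values have a bounded ratio, and
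\begin{equation}\label{eq:harnack}
 \av{|f|}^\chi_R\le C\av{|f|}_\infty .
\end{equation}
This proves the lemma for $R\le64r$.

For larger $R$, let $\rho_i=2^{i+1}r$, and choose $I$ with $R/4<\rho_I\le R/2$. Let $f'$ be the conditional expectation of $f$ given the spins on $\partial\Lambda_{\rho_0}$. Let $g$ be the density of the spins on $\partial\Lambda_{\rho_I}$ under $\frac12(\av\cdot_R^\chi+\av\cdot_R^{-\chi})$ with respect to their law in the plane. Both functions are even, and $\av f^\chi_R-\av f_\infty=\Cov_\infty(f',g)$. By \eqref{eq:harnack}, $|f'|\le C\av{|f|}_\infty$ and $g\le C$. It thus suffices to prove $|\Cov_\infty(f',g)|\le C2^{-I}$ when $|f'|,|g|\le1$.

Let $\bar f$ and $\bar g$ be the conditional expectations of $f'$ and $g$ given $\omega$. Off $\Pi(\rho_0,\rho_I)$, at most one cluster meets both contours. By evenness, the conditional expectation of $f'g$ is then $\bar f\bar g$. By (P3), it remains to bound $\Cov_\infty(\bar f,\bar g)$.

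For $0\le i\le I$, let $f_i$ be the average of $f'$ over independent signs on the clusters of $\omega$ restricted to $\Lambda_{\rho_i}$. Define $g_i$ in the same way from $g$ and the restriction of $\omega$ to $\{|x|\ge\rho_i\}$. Put $f_{-1}=g_{I+1}=0$, $f_{I+1}=\bar f$ and $g_{-1}=\bar g$. Then $\bar f$ is the sum of the differences $a_i=f_i-f_{i-1}$, and $\bar g$ is the sum of the differences $b_j=g_j-g_{j+1}$.

The function $a_i$ vanishes off $\Pi(\rho_0,\rho_{i-1})$, and $b_j$ vanishes off $\Pi(\rho_{j+1},\rho_I)$. For $j\ge i+2$, (P2) and (P3) give
\[
 |\Cov_\infty(a_i,b_j)|\le C2^{-(j-i)}2^{-(1+c)(i+I-j)}=C2^{-I}2^{-c(i+I-j)} ,
\]
and these terms sum to at most $C2^{-I}$. For $j\le i+1$, the product $a_ib_j$ vanishes off $\Pi(\rho_0,\rho_{i-1})\cap\Pi(\rho_{i+2},\rho_I)$. By (P2) and (P3), this event has probability at most $C2^{-(1+c)I}$. The product of the two means obeys the same bound. There are at most $(I+2)^2$ such pairs, which completes the proof.
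\end{proof}

\begin{lemma}\label{lem:far}
Let $D\ge\xi$.
\begin{enumerate}
\item[(a)] Suppose that $64D<L$. Let $f$ and $g$ be even functions, bounded by $1$, of the spins in $\Lambda_D$ and outside $\Lambda_{32D}$, respectively. Then $|\Cov(f,g)|\le Ce^{-cD/\xi}$.
\item[(b)] If $z_1,\dots,z_q$, with $q=2$ or $4$, have mutual distances at least $100D$, then
\[
|\av{s_{z_1}\cdots s_{z_q}}-m_*^q|\le C\xi^{-q/8}(L/\xi)^2e^{-cD/\xi}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Except with probability $Ce^{-cD/\xi}$, no minority path crosses $\Lambda_{2D}\setminus\Lambda_D$ or $\Lambda_{16D}\setminus\Lambda_{8D}$. Then at most one cluster meets both supports, so the conditional expectation of $fg$ given $\omega$ factorizes. The factors are computed from the edges in $\Lambda_{2D}$ and outside $\Lambda_{8D}$, respectively. The total variation bound in (P5) decouples them.

(b) Replace each $s_z$ by $\mu_z$. Let $\hat\mu_z$ be the average of $\mu_z$ when the clusters of $\omega$ in $\Lambda_{2D}(z)$ that reach the boundary get the sign $+$ and the others get independent signs. Except with probability $C(L/\xi)^2e^{-cD/\xi}$, the torus has no minority path of diameter at least $D/2$. All open paths of diameter at least $D$, if there are any, then lie in one cluster. As $q$ is even, the conditional expectation of $\prod\mu_z$ given $\omega$ is then $\prod\hat\mu_z$. By (P5),
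\[
\Big\langle\prod\hat\mu_z\Big\rangle=\prod\av{\hat\mu_z}_\infty+O(\xi^{-q/8}e^{-cD/\xi}).
\]
In the plus state on $\mathbb Z^2$, the function $\mu_z$ has mean $m_*$. Its conditional mean given $\omega$ is $\hat\mu_z$ unless a finite cluster joins $\Lambda_\xi(z)$ to $\partial\Lambda_{2D}(z)$. By (P5) at the scales $2^iD$, that event has probability at most $Ce^{-cD/\xi}$. Hence $\av{\hat\mu_z}_\infty=m_*+O(\xi^{-1/8}e^{-cD/\xi})$.
\end{proof}

Let $\ell=|x-y|\ge1$ and $4\ell\le R\le\xi$. Lemma~\ref{lem:mix} applied to $\mu_x\mu_y$ in $\Lambda_R(x)$ gives
\begin{equation}\label{eq:pair}
 |\av{s_xs_y}^\chi_R-\av{s_xs_y}_\infty|\le C\ell^{3/4}/R .
\end{equation}
Now let $|x-y|$ and $|x'-y'|$ be at most $\ell\le\xi/4$, and let $d=|x-x'|\ge12\ell$. We condition on the boundaries of the boxes of radius $(d/3)\wedge\xi$ around $x$ and $x'$ and apply \eqref{eq:pair}. When $d\ge C\xi$ we also use Lemma~\ref{lem:far}(a). The result is
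\begin{equation}\label{eq:cov}
 |\Cov(s_xs_y,s_{x'}s_{y'})|\le C\ell^{3/2}d^{-2}e^{-cd/\xi}.
\end{equation}

\subsection{Neurons with independent symmetric inputs}

The next lemma needs no assumption on the relative sizes of the inputs. This is what allows arbitrary weights in Theorem~\ref{thm:slope}.

\begin{lemma}\label{lem:blind}
Let $(X_b,Y_b)\in\mathbb R^k\times\mathbb R$ be finitely many independent pairs. Suppose that $(X_b,Y_b)$ and $(-X_b,Y_b)$ have the same law, that $\EE Y_b=0$, and that $|Y_b|\le y$. Let $X=z+\sum_bX_b$ with $z$ fixed, and let $Y=\sum_bY_b$. Let $h(x)=\Phi(\varphi_1(x_1),\dots,\varphi_k(x_k))$ be as in (A). Then, for every $\lambda\ge1$,
\[
 |\EE[h(X)Y]|\le Ck\big(\lambda^{-1/4}\|Y\|_2+\lambda y\big).
\]
\end{lemma}

\begin{proof}
For each coordinate $a$, let $q_a(\sigma)=\sum_b\EE\min(1,X_{b,a}^2/\sigma^2)$. At $\sigma=0$ we read the minimum as $\mathbf 1\{X_{b,a}\ne0\}$. The function $q_a$ is continuous and decreases to $0$. If $q_a(0)\le\lambda$, set $\sigma_a=0$. Otherwise choose $\sigma_a>0$ with $q_a(\sigma_a)=\lambda$. Define
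\[
\tilde h(x)=\EE\,h(x_1+\sigma_1\gamma_1,\dots,x_k+\sigma_k\gamma_k),
\]
where the $\gamma_a$ are independent standard Gaussians.

Esseen's inequality \cite{Esseen} states that a sum of independent variables $V_b$ lies in a given interval of length $\sigma$ with probability at most
\[
C\Big[\sum_b\EE\min\big(1,(V_b-V_b')^2/\sigma^2\big)\Big]^{-1/2},
\]
where $V_b'$ is an independent copy of $V_b$. For a symmetric variable, $|V_b-V_b'|\ge|V_b|$ with conditional probability at least $1/2$ given $V_b$. So if $\sigma_a>0$, the $a$th coordinate of $X$ lies in a given interval of length $\sigma_a$ with probability at most $C\lambda^{-1/2}$.

The level sets $\{\varphi_a>u\}$ are half-lines. Integrating over $u\in[0,1]$ shows that the Gaussian perturbation changes the output of each neuron by at most $C\lambda^{-1/2}$ in mean. Thus $\EE|h(X)-\tilde h(X)|\le Ck^2\lambda^{-1/2}$. Since both functions take values in $[0,1]$, we get $\|h(X)-\tilde h(X)\|_2\le Ck\lambda^{-1/4}$.

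Next, for all $x,v\in\mathbb R^k$,
\[
 |\tilde h(x+v)+\tilde h(x-v)-2\tilde h(x)|\le2\sum_a\min(1,v_a^2/\sigma_a^2).
\]
This is trivial if one of the minima equals $1$. Otherwise $v$ is supported on the smoothed coordinates, and we put $\hat v_a=v_a/\sigma_a$ there. The second derivative of $\tilde h$ along $v$ is the Gaussian average of $h$ against $(\gamma\cdot\hat v)^2-|\hat v|^2$, so it is at most $2|\hat v|^2$ in absolute value. Here $|\hat v|$ is the Euclidean norm.

The vector $X'=X-X_b$ is independent of $(X_b,Y_b)$. Symmetry and $\EE Y_b=0$ give
\[
 \EE[\tilde h(X)Y_b]=\tfrac12\EE\big[(\tilde h(X'+X_b)+\tilde h(X'-X_b)-2\tilde h(X'))Y_b\big].
\]
Summing over $b$ yields $|\EE[\tilde h(X)Y]|\le y\sum_aq_a(\sigma_a)\le k\lambda y$. The Cauchy--Schwarz inequality for $(h-\tilde h)Y$ finishes the proof.
\end{proof}

\subsection{Decomposition of the energy into length scales}

Let $\rho_*$ be the largest power of two not exceeding $(\xi\wedge L)/8$. For $\rho=1,2,4,\dots,\rho_*$, define
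\[
 u_{e,\rho}=\av{\varepsilon_e}^\chi_\rho-\av{\varepsilon_e}_\infty ,\qquad U_\rho=\sum_eu_{e,\rho},
\]
where $\chi$ is the actual spin configuration on $\partial\Lambda_\rho(e)$. We also put $u_{e,1/2}=\varepsilon_e-\av{\varepsilon_e}_\infty$, so that $U_{1/2}$ equals $-\mathcal H$ up to a constant.

By \eqref{eq:pair}, $|u_{e,\rho}|\le C/\rho$. For edges with disjoint boxes, $\Cov(u_{e,\rho},u_{e',\rho})=\Cov(\varepsilon_e,\varepsilon_{e'})$. Summing \eqref{eq:cov} therefore gives
\begin{equation}\label{eq:top}
 \Var U_\rho\le CL^2\log(4\rho_*/\rho).
\end{equation}

\begin{proposition}\label{prop:scale}
For $F\in\mathcal N_k$ and $\rho=1,2,4,\dots,\rho_*$,
\[
 |\Cov(F,U_{\rho/2}-U_\rho)|\le CkL(\rho/\rho_*)^c .
\]
\end{proposition}

\begin{proof}
Let $g_e=u_{e,\rho/2}-u_{e,\rho}$. Let $\mathcal O_e$ be the $\sigma$-algebra of the spins and edges that do not touch the interior of $\Lambda_\rho(e)$. Then $g_e$ is an even function of the spins in this box, $|g_e|\le C/\rho$, and $\av{g_e\mid\mathcal O_e}=0$.

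Split the edges into at most $C\rho^2$ classes, each with pairwise disjoint boxes. A class has at most $(L/\rho)^2$ members, and their $g_e$ are orthogonal. Their sum $\Sigma$ thus satisfies $\|\Sigma\|_2\le CL/\rho^2$, and
\begin{equation}\label{eq:L2}
 \|U_{\rho/2}-U_\rho\|_2\le CL .
\end{equation}
We may therefore assume that $n=\rho_*/\rho$ is large. We first take $F$ of type (A) and show, for each class, that
\begin{equation}\label{eq:class}
|\av{F\Sigma}|\le Ckn^{-c}L/\rho^2 .
\end{equation}

Put $R=\rho n^{1/4}$, and draw a grid of rows and columns with spacings between $R$ and $2R$. Let $\mathcal K$ be the set of vertices connected to the grid by open paths, including the grid itself. Let $H_e$ be the event that $\mathcal K$ meets $\Lambda_\rho(e)$. We write $\Sigma=\Sigma'+Y$ with $\Sigma'=\sum_eg_e\mathbf 1_{H_e}$.

\emph{Boxes that meet $\mathcal K$.} The terms of $\Sigma'$ are orthogonal. To see this, note that $H_e\in\mathcal O_e$, since a path from the grid can be stopped when it first reaches the box. For two distinct edges $e,e'$ of the class, let $H^0_e$ be the event that $\Lambda_\rho(e)$ is reached from the grid without using an edge that touches the interior of either box. Define $H^0_{e'}$ likewise. Both events belong to $\mathcal O_e\cap\mathcal O_{e'}$, and one of them holds on $H_e\cap H_{e'}$. Therefore
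\[
 \mathbf 1_{H_e\cap H_{e'}}=\mathbf 1_{H_e^0}\mathbf 1_{H_{e'}}+\mathbf 1_{H^0_{e'}\setminus H^0_e}\mathbf 1_{H_e}.
\]
The first term is $\mathcal O_{e'}$-measurable and the second is $\mathcal O_e$-measurable. Each has zero mean against $g_eg_{e'}$.

At most $C(L/\rho)^2\sqrt{\rho/R}$ boxes of the class lie within distance $\sqrt{\rho R}$ of the grid. For the others, $\PP(H_e)\le C(\rho/R)^c$ by (P1). It follows that $\|\Sigma'\|_2\le Cn^{-c}L/\rho^2$.

\emph{Boxes that avoid $\mathcal K$.} Condition on $\mathcal K$, on its spins, and on the edges that touch it. The other spins then follow the Ising model with free boundary conditions on the complement of $\mathcal K$. In particular, the grid cells $b$ are independent, and the law in each is invariant under a spin flip.

Let $X_b\in\mathbb R^k$ be the contribution of the spins in $b\setminus\mathcal K$ to $(\mathbf w_a\cdot\mathbf s)_{a\le k}$. Let $Y_b$ be the sum of $g_e$ over the boxes of the class contained in $b\setminus\mathcal K$, so that $Y=\sum_bY_b$. Under the flip of the cell, $X_b$ is odd and $Y_b$ is even. The Markov property holds in every box that avoids $\mathcal K$, so these $g_e$ remain centered and orthogonal. Conditionally, we thus have
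\[
\EE Y_b=0,\qquad |Y_b|\le Cn^{1/2}/\rho,\qquad \|Y\|_2\le CL/\rho^2 .
\]
Lemma~\ref{lem:blind} with $\lambda=n^{1/4}$ gives
\[
 |\av{FY}|\le Ck\big(n^{-1/16}L/\rho^2+n^{3/4}/\rho\big)\le Ckn^{-1/16}L/\rho^2 ,
\]
because $n\le L/\rho$. This proves \eqref{eq:class}. Summing over the classes proves the proposition for type (A), with some exponent $c_0>0$.

For type (B) we use Maurey's sampling argument \cite{Barron}. Let $V=\sum_a|v_a|$, which we may assume positive. Draw $k'\ge k$ neurons independently with probabilities $|v_a|/V$, and give each the output weight $\operatorname{sign}(v_a)V/k'$. The resulting network $F'$ is of type (A) in $\mathcal N_{k'}$. The mean of $\|F-F'\|_2^2$ over the draws is at most $k^2/k'$. By \eqref{eq:L2}, the covariance for $F$ is at most $CL(k/\sqrt{k'}+k'n^{-c_0})$. We take $k'=\lceil kn^{c_0/2}\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slope}]
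Let $\rho\in\{1,2,\dots,\rho_*\}$ be the largest dyadic scale with $k(\rho/\rho_*)^c\le1$, where $c$ is the exponent in Proposition~\ref{prop:scale}. If there is none, let $\rho=1/2$. Then $\rho_*/\rho\le\min(2k^{1/c},L)$. Telescoping over the dyadic scales and using \eqref{eq:top}, we obtain
\[
 |\Cov(F,\mathcal H)|\le\sqrt{\Var U_\rho}+\sum_{1\le\rho'\le\rho}CkL(\rho'/\rho_*)^c\le CL\sqrt{\log(k\wedge L)} .\qedhere
\]
\end{proof}

\section{Learning the transition from block magnetizations}
\label{sec:blocks}

For $1\le n\le\sqrt L$, take $n^2$ disjoint square blocks $B$ of side $r=\lfloor L/n\rfloor$, and define
\[
 M_B=r^{-15/8}\sum_{x\in B}s_x,\qquad S=\sum_BM_B^2 .
\]
We will show that a threshold on $S$ resolves temperature differences of order $1/(L\sqrt{\log n})$.

\subsection{Temperature dependence of the two-point function}

\begin{lemma}\label{lem:signal}
There is a constant $A$ with the following property. If $\ell=|x-y|\ge A$, and the distance $d$ from $x$ to $e$ satisfies $A\ell\le d\le(\xi\wedge L)/A$, then
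\[
\Cov(s_xs_y,\varepsilon_e)\ge c\,\ell^{3/4}d^{-2}.
\]
\end{lemma}

\begin{proof}
We first work in the plane, with $x=0$ and $j=\ell/10$. For a function $f$ of $\omega$, put $\Psi(f)=(d^2/j)\Cov_\infty(f,\omega_e)$. Let $H$ be an event that depends on the edges in $\Lambda_{7j}$. Then $\Cov_\infty(\mathbf 1_H,\omega_e)=\frac p2\Cov_\infty(\mathbf 1_H,\varepsilon_e)$. We condition on the boundaries of $\Lambda_{d/3}$ and $\Lambda_{d/3}(e)$ and apply Lemma~\ref{lem:mix} in both boxes. This gives
\[
 |\Psi(\mathbf 1_H)|\le C_1\PP_\infty(H).
\]

This bound lets us transfer (P4) to other observables. Let $f\in[0,1]$ be increasing, and let $G$ be its conditional expectation given some set of edges in $\Lambda_{7j}$. By FKG, $G$ is increasing and
\[
\Psi(f)\ge\Psi(G)=\int_0^1\Psi(\mathbf 1_{G>u})\,du,
\]
with a nonnegative integrand. Suppose that $\Psi(\mathbf 1_H)\ge\kappa$, and that $\PP_\infty(\{G>u\}\triangle H)\le\kappa/(2C_1)$ for all $u$ in an interval $J$. Then
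\begin{equation}\label{eq:transfer}
 \Psi(f)\ge\kappa|J|/2 .
\end{equation}
We apply this twice. For $0\le i\le j$, put $a=5j-i$ and $b=6j+i$. Let $\mathcal A_i$ be the event that an open path joins $\Lambda_a$ to $\partial\Lambda_b$.

\emph{From a square to an annulus.} Let $h=(b-a)/2$ and $\mathcal D=[a,b]\times[-h,h]$. Let $H$ be the event that $\mathcal D$ has a horizontal open crossing. Then $H\subset\mathcal A_i$, and $\Psi(\mathbf 1_H)\ge c$ by (P4). Take $f=\mathbf 1_{\mathcal A_i}$ and condition on the edges of $\mathcal D$, so that $G=1$ on $H$.

For a small $\delta>0$, let $H^*$ be the event that a dual path in the strip $a<x_1<b$ joins the heights $\pm(h+\delta j)$. On $H^c\setminus H^*$, the strip has a dual cluster of height at least $j$ whose top or bottom lies in a prescribed range of length $\delta j$. For a range of length $j/2$, the expected number of such clusters is bounded, by (P1). Vertical translation invariance then gives $\PP_\infty(H^c\setminus H^*)\le C\delta$.

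Given the edges of $\mathcal D$, (P1) provides the following with probability at least $c_\delta>0$. Dual paths cross the strip horizontally at heights in $[h+\delta j/2,h+\delta j]$ and in the mirror image of this range. They are joined by a dual path that runs the other way around $\Lambda_a$ inside the annulus. Together with $H^*$, these paths form a dual circuit that prevents $\mathcal A_i$. By FKG, $1-G$ is at least $c_\delta$ times the conditional probability of $H^*$.

By Markov's inequality, this conditional probability is at least $1/2$ on all of $H^c$ except a part of probability $C\delta$. Hence $\PP_\infty(\{G>u\}\triangle H)\le C\delta$ for $1-c_\delta/2<u<1$. Fixing $\delta$ small, we obtain from \eqref{eq:transfer} that $\Psi(\mathbf 1_{\mathcal A_i})\ge c$, uniformly in $i$.

\emph{From an annulus to two points.} The events $\mathcal A_i$ decrease with $i$. For a new small $\delta$, there is therefore an $i\le j-\delta j$ with $\PP_\infty(\mathcal A_i\setminus\mathcal A_{i+\delta j})\le2\delta$. Take $f=\mathbf 1\{0\leftrightarrow y\}$ and condition on the edges of $\Lambda_b$ not contained in $\Lambda_a$. Then $G=0$ off $\mathcal A_i$.

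Given these edges, (P1) provides the following with probability at least $c_\delta j^{-1/4}$. The point $0$ is connected to an open circuit in $\Lambda_{a-\delta j/2}\setminus\Lambda_{a-\delta j}$, and $y$ is connected to an open circuit in $\Lambda_{b+\delta j}\setminus\Lambda_{b+\delta j/2}$. On $\mathcal A_{i+\delta j}$ the two circuits are connected. By FKG and Markov's inequality as before,
\[
\PP_\infty(\{G>u\}\triangle\mathcal A_i)\le4\delta\quad\text{for }0<u<c_\delta j^{-1/4}/2 .
\]
Fixing $\delta$ small, we obtain $\Psi(f)\ge cj^{-1/4}$ from \eqref{eq:transfer}. Since $\Cov_\infty(f,\omega_e)=\frac p2\Cov_\infty(s_0s_y,\varepsilon_e)$, this is the claim in the plane. Its constant does not depend on $A$ once $A$ is large.

\emph{From the plane to the torus.} By \eqref{eq:pair}, in either geometry the covariance equals that of two fixed even functions of the spins in $\Lambda_{2d}$. They are bounded by $C\ell^{3/4}/d$ and $C/d$. Apply Lemma~\ref{lem:mix}, with $R=(\xi\wedge L)/3$, to these functions and to their product. The two covariances differ by at most $C\ell^{3/4}d^{-2}/A$, which is negligible for large $A$.
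\end{proof}

Write $\tau=|t|L$ and $\theta=\av S_{T_c}$. By \eqref{eq:onept}, $\theta\le Cn^2$. The derivative $-T^2\partial_T\av S$ is $r^{-15/4}$ times the sum of $\Cov(s_xs_y,\varepsilon_e)$ over all edges $e$ and all pairs $x,y$ in a common block. Every term is nonnegative by the Griffiths inequality.

If $\tau\le n^{3/4}$, then $\xi\wedge L\ge crn^{1/4}$. We keep the pairs with $|x-y|\ge r/4$ and sum Lemma~\ref{lem:signal} over $e$. For $n$ larger than a constant $n_0$, this gives $-\partial_T\av S\ge cn^2r\log n$. Since $\av S$ is nonincreasing in $T$,
\begin{equation}\label{eq:gap}
 |\av S-\theta|\ge c\,n\log n\,\min(\tau,n^{3/4})\qquad(n\ge n_0)
\end{equation}
at all temperatures, and $\av S-\theta$ has the sign of $-t$.

\subsection{Fluctuations of the block magnetizations}

\begin{lemma}\label{lem:var}
If $\xi\ge4r$, then $\Var S\le Cn^2\log(2n)$. If $\xi<4r$, then
\[
\Var S\le Cn^2(\xi/r)^{3/2}\log^2(2+L/\xi).
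\]
\end{lemma}

\begin{proof}
Let $\xi\ge4r$. By \eqref{eq:onept}, $\av{M_B^4}\le C$. By \eqref{eq:cov}, two blocks at distance $d\ge12r$ satisfy $|\Cov(M_B^2,M_{B'}^2)|\le C(r/d)^2$. Summation gives the first bound.

Let $\xi<4r$. We must sum $\Cov(s_xs_y,s_{x'}s_{y'})$ over $x,y$ in one block and $x',y'$ in the same or another block. Let $\ell$ be the smallest mutual distance of the four points, and let $D$ be the distance between the two pairs. By \eqref{eq:onept}, the covariance is at most $C(1+\ell\wedge\xi)^{-1/2}$.

For $D\ge10^4\xi$, this bound improves by a factor $(L/\xi)^2e^{-cD/\xi}$. If one of the pairs has diameter at most $D/100$, this follows from Lemma~\ref{lem:far}(a) applied to $\mu_x\mu_y$ and $\mu_{x'}\mu_{y'}$. Otherwise it follows from Lemma~\ref{lem:far}(b) applied to the three expectations. The factor is at most $C(\xi/L)^2$ when $D\ge D_0$, where $D_0=A'\xi\log(2+L/\xi)$ and $A'$ is a large constant.

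We now use
\[
 (1+\ell\wedge\xi)^{-1/2}\le\xi^{-1/2}+\sum_{\{z,z'\}}\mathbf 1\{|z-z'|\le\xi\}(1+|z-z'|)^{-1/2},
\]
where the sum runs over the six pairs among the four points. Each term of this sum adds up to at most $C\xi^{3/2}$ when summed over $z'$. The quadruples with $D<D_0$ number at most $CL^2D_0^2r^4$, and they contribute at most
\[
 C\big(\xi^{-1/2}L^2D_0^2r^4+\xi^{3/2}L^2r^4+\xi^{3/2}L^2D_0^2r^2\big)\le C\xi^{-1/2}L^2D_0^2r^4 .
\]
The second term accounts for a close pair made of one primed and one unprimed point, and the third for the pairs $\{x,y\}$ and $\{x',y'\}$. The remaining quadruples contribute at most $C(\xi/L)^2\xi^{-1/2}L^4r^4$, which obeys the same bound. Multiplying by $r^{-15/2}$ completes the proof.
\end{proof}

\subsection{Loss of the network}

Let $n\ge n_0$ and $I=\lceil n^2(\theta+1)\rceil$. We define
\[
 \tilde S=n^{-2}\sum_B\sum_{i=1}^I\mathbf 1\{|M_B|\ge\sqrt i/n\},\qquad F=\mathbf 1\{\tilde S\le\theta\}.
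\]
This network has one hidden layer of $2n^2I\le Cn^6$ Heaviside neurons with unit output weights. Its output is a $1$-Lipschitz function of the number of active neurons.

Since $\tilde S\le S$, we have $F=1$ whenever $S\le\theta$. If $S>\theta+1$, then $F=0$. Indeed, either one block saturates its sum and $\tilde S\ge\theta+1$, or the rounding errors add up to less than $1$.

For $\tau\ge(\log n)^{-1/2}$ and $n_0$ large, the right side of \eqref{eq:gap} exceeds $2$. A misclassification then requires $|S-\av S|\ge|\av S-\theta|/2$. We recall that $L/\xi\asymp\tau$ and apply Chebyshev's inequality with Lemma~\ref{lem:var}:
\begin{align*}
 L\,\mathcal L(F)&\le\frac{C}{\sqrt{\log n}}+C\int_{(\log n)^{-1/2}}^{n^{3/4}}\frac{d\tau}{\tau^2\log n}\\
 &\quad+C\int_{n^{3/4}}^\infty\frac{\min(1,n/\tau)^{3/2}\log^2(2n+\tau)}{n^{3/2}\log^2n}\,d\tau
 \;\le\;\frac C{\sqrt{\log n}} .
\end{align*}
Choose $n=\lfloor c_1(k\wedge L)^{1/6}\rfloor$, with $c_1$ so small that the network has at most $k$ neurons. If $n\ge n_0$, this proves the upper bound in Theorem~\ref{thm:loss}. Otherwise $k\wedge L$ is bounded, and the upper bound follows from the estimate for two neurons given next.

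\subsection{The one-parameter model}

Take $n=1$, so that $S=L^{1/4}m^2$. For $\epsilon=L^{-1/8}$ we have $F_\epsilon=\mathbf 1\{S\le1\}$. Suppose that $\tau$ is larger than a suitable constant.

Below $T_c$, Lemma~\ref{lem:far}(b) for the pairs at distance at least $L/4$ gives $\av S\ge c\tau^{1/4}\ge2$. Above $T_c$, we use \eqref{eq:onept} for the pairs closer than $D_0$ and Lemma~\ref{lem:far}(b) for the others. This gives $\av S\le C\tau^{-7/4}\log^2\tau\le1/2$. By Lemma~\ref{lem:var}, the misclassification probability is at most $C\tau^{-3/2}\log^2\tau$ on both sides. This is integrable, so $\min_\epsilon\mathcal L(F_\epsilon)\le C_0/L$ for a constant $C_0$.

It remains to locate the minimizers. Fix $\tau_1>12C_0/T_c$. For $\tau\le\tau_1$, (P1) and \eqref{eq:onept} give $c_2\le\av S\le C_2$, with positive constants that depend on $\tau_1$.

If $L^{1/4}\epsilon^2\ge2C_2$, Markov's inequality gives $\av{F_\epsilon}\ge1/2$ for $-\tau_1/L\le t<0$. Suppose instead that $L^{1/4}\epsilon^2<c_2/2$. The Lebowitz inequality $\av{S^2}\le3\av S^2$ \cite{Lebowitz} and the Paley--Zygmund inequality give $1-\av{F_\epsilon}\ge1/12$ for $0<t\le\tau_1/L$. In both cases the loss exceeds $C_0/L$. Every minimizer therefore satisfies $\epsilon_L\asymp L^{-1/8}$, and the proof of Theorem~\ref{thm:loss} is complete.

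\section{Conclusions}
\label{sec:concl}

For the square-lattice Ising model and the networks of $\mathcal N_k$, we have shown that the best temperature resolution is of order $1/(L\sqrt{\log(k\wedge L)})$. The exponent $\nu=1$ in the output of a narrow network is forced from two sides. The architecture prevents the output from varying faster than on the scale $1/L$, and a nearly minimal loss prevents it from spreading its transition over a wider range. As the size of the network grows, smaller scales of the energy become visible, and the standard collapse acquires a factor $\sqrt{\log(k\wedge L)}$.

Our results concern the loss in the canonical ensemble. They do not describe the training dynamics or the effect of a finite sample. The scaling functions are obtained along subsequences, and near-optimality does not determine their shape. It remains to be seen whether the exact minimizers at fixed $k$ have a unique limit, whether their weights become smooth on the scale $L$, and whether the limit is the same on other lattices. Answers to these questions would extend the transfer between lattices described in Ref.~\cite{KK} to networks with freely chosen weights.

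\end{document}
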